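\documentclass[twocolumn,aps,prl]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\D}{{\cal D}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\head}[1]{\par\smallskip\noindent{\bf #1}}
\newcommand{\pf}{\par\smallskip\noindent{\em Proof.} }
\newcommand{\done}{\hfill$\square$\par\smallskip}
\begin{document}

\title{Which sequences should look random?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
People expect random sequences to alternate too often, to be balanced over short stretches, and to reverse after a streak. I prove that sequences have these properties when they are selected by a Bayesian observer whose alternative to a fair coin is a drifting bias. For every log--concave Markov drift, of any strength, the log--likelihood ratio is multimodular. It follows that the most random looking sequences are alternating or, on average at a fixed frequency of heads, Sturmian. Sequences weighted by a power of the odds of fairness obey the gambler's fallacy and have ultra--log--concave head counts in every window, at every length. For Gaussian Markov drift with unknown, bounded amplitude and time scale, the tendencies survive in the yes/no verdict on long sequences, uniformly over priors and thresholds. Their size is within a constant factor of the largest that any classification with the same acceptance rate could produce.
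\end{abstract}

\maketitle

Asked to produce or to recognize the tosses of a fair coin, people go wrong in three reproducible ways \cite{TK,reviews}. They prefer sequences that alternate more than half of the time. They want every short stretch to be nearly balanced (the law of small numbers). And they expect a recent excess of heads to be corrected (the gambler's fallacy). Formal treatments often build in these tendencies by assumption \cite{RB,RV,assume}, or trace them to limited memory and experience \cite{memory}. Another tradition identifies apparent randomness with the evidence for chance against competing explanations, and compares particular models with data \cite{GT}. Bialek \cite{bialek} took the competitor to be a hidden bias that drifts in time. He argued that false alarms then decay only as $N^{-1/4}$ with the number of tosses. He also noticed, in the leading term of a weak bias expansion, that the sequences which pass as random should be short of streaks. This leaves open whether the human tendencies really follow from optimal inference, outside that expansion and without fitting the prior.

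Here I show that they do, for a broad class of drifts. The reason is one exact inequality: the evidence for drift is multimodular, a property that Hajek introduced to study queues \cite{hajek} (Theorem 1). The inequality identifies the sequences that look most random (Theorem 2). It gives all three tendencies, at every $N$, for a subject who prefers sequences according to their odds of being fair (Theorem 3). The hardest case is the observer of Ref \cite{bialek}, who averages over an unknown amplitude and then applies a sharp threshold. For exponential correlations I find the sign and the order of magnitude of that observer's selection bias (Theorem 4).

Write the tosses as $\sigma_n=\pm1$, $n=1,\dots,N$, with $+1$ for heads. Let $P_0$ and $\av{\cdot}_0$ refer to the fair coin. Under the alternative, the tosses are independent given hidden fields $h_n$, with probabilities $e^{h_n\sigma_n}/2\cosh h_n$. The evidence against fairness is
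\begin{equation}
\Lambda(\sigma)=\ln\Big\langle\prod_{n=1}^N\frac{e^{\sigma_nh_n}}{\cosh h_n}\Big\rangle_h .
\label{Lam}
\end{equation}
By a {\em drift} I mean a distribution of fields
\begin{equation}
P(h)\propto\prod_{n=1}^N u_n(h_n)\prod_{n=1}^{N-1}v_n(h_{n+1}-h_n),
\label{drift}
\end{equation}
where all factors are log--concave, the $u_n$ are bounded, and the $v_n$ are integrable. The fields may be real or confined to an arithmetic progression \cite{lattice}. Examples are random walks with log--concave initial value and steps, and a bias that switches between $\pm a$ with probability at most $1/2$ per toss. Another is the centered Gaussian field with
\begin{equation}
\av{h_nh_m}=s\rho^{|n-m|},\qquad s>0,\quad 0<\rho<1,
\label{OU}
\end{equation}
which is the exponentially correlated model of Ref \cite{bialek} with $s=h_{\rm rms}^2$ \cite{OUform}. A drift is {\em symmetric} if $h$ and $-h$ have the same law. An observer with a prior $\pi$ over drifts $\theta$ calls a sequence random when
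\begin{equation}
L(\sigma)=\int d\pi(\theta)\,e^{\Lambda_\theta(\sigma)}\le t,
\label{verdict}
\end{equation}
where $t$ is set by prior odds and costs.

It helps to replace a sequence by its running count of heads. A {\em path} of $\sigma$ is a vector $k\in\mathbb Z^{N+1}$ with $\sigma_n=2(k_n-k_{n-1})-1$. The starting value $k_0$ is arbitrary, and any function of sequences can be read as a function of paths. The coordinatewise maximum $k\vee k'$ and minimum $k\wedge k'$ of two paths are paths. Call a real function $F$ {\em multimodular} \cite{hajek,murota} if, for all paths,
\begin{equation}
\delta F\equiv F(k)+F(k')-F(k\vee k')-F(k\wedge k')\ge0 .
\label{mm}
\end{equation}
Two paths {\em cross} if $k-k'$ takes both signs. We say that $F$ is {\em strictly} multimodular if $\delta F>0$ for crossing paths, and {\em symmetric} if $F(-\sigma)=F(\sigma)$.

\head{Theorem 1.} {\em For every drift and every $N$, the evidence $\Lambda$ is multimodular.}

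\pf Equation (\ref{Lam}) makes sense for $\sigma\in[-1,1]^N$, hence for real $k$ with increments in $[0,1]$. Put $h_0=h_{N+1}=0$ and $\Delta_i=h_{i+1}-h_i$ for $0\le i\le N$. Summation by parts gives $\sum\sigma_nh_n=-2\sum k_i\Delta_i-\sum h_n$. Therefore $\partial^2\Lambda/\partial k_i\partial k_j=4\Cov(\Delta_i,\Delta_j)$, computed in the posterior. The posterior is again a drift, since it multiplies $u_n$ by the bounded log--concave function $e^{\sigma_nh}/\cosh h$.

Products and convolutions preserve log--concavity. So each $h_n$ has a log--concave law, with finite moments. Moreover the posterior is a Markov chain, whose transition density from $x$ to $y$ is proportional to $v_n(y-x)g(y)$ with $g$ log--concave. Since $v_n$ is log--concave, $y$ increases with $x$ in the likelihood ratio order, and so stochastically. The step $\Delta=y-x$ has density proportional to $v_n(\Delta)g(x+\Delta)$. Since $g$ is log--concave, $\Delta$ decreases stochastically with $x$ \cite{efron}. The same statements hold with time reversed.

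Let $i<j$ and condition on $h_{i+1}=x$, which makes $\Delta_i$ and $\Delta_j$ independent. By the reversed statement, the mean of $\Delta_i$ is nondecreasing in $x$. The mean of $\Delta_j$ given $h_j$ is nonincreasing in $h_j$, and $h_j$ increases stochastically with $x$. So the mean of $\Delta_j$ is nonincreasing in $x$. These statements also hold for $\Delta_0=h_1$ and $\Delta_N=-h_N$. Oppositely monotone functions of one variable have nonpositive covariance, and thus $\Cov(\Delta_i,\Delta_j)\le0$.

Let $d^\pm$ be the positive and negative parts of $k-k'$. Integrating over the parallelogram $k\wedge k'+ad^++bd^-$, $0\le a,b\le1$, gives
\begin{equation}
\delta\Lambda=-4\sum_{i,j}d_i^+d_j^-\iint da\,db\,\Cov(\Delta_i,\Delta_j).
\label{defect}
\end{equation}
Only terms with $i\ne j$ occur, so $\delta\Lambda\ge0$.\done

For a Gaussian field with a general correlation function $C$, the weak bias statistic of Ref \cite{bialek} is, up to constants, $\sum C(n-m)\sigma_n\sigma_m$. The same calculation, with the prior covariance of the $\Delta_i$, shows that it is multimodular whenever $C$ is nonnegative, nonincreasing and convex on $0,1,2,\dots$. The next two theorems therefore apply to this statistic too, even for power law correlations.

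We will need one special case of Eq (\ref{mm}). Take two sequences that agree except at two sites, where the first has tails and the second has heads. Start the second path one unit below the first. Displaying only these two sites, we obtain
\begin{equation}
F({\rm TH})+F({\rm HT})\le F({\rm TT})+F({\rm HH}).
\label{super}
\end{equation}
Thus a multimodular function is supermodular in the spins.

\head{Theorem 2.} {\em Let $F$ be multimodular.

(a) If $F$ is symmetric, it is smallest on the alternating sequences and largest on the constant ones. Hence the same is true of $L$, for every prior over symmetric drifts.

(b) Among distributions in which each toss is heads with probability $\omega$, the mean of $F$ is minimized by the Sturmian sequence $k_n=\lfloor n\omega+U\rfloor$, with $U$ uniform on $[0,1)$. The minimizer is unique if $F$ is strictly multimodular.}
\smallskip

Part (b) is Hajek's theorem \cite{hajek}. For convex pair interactions it goes back to the theory of one--dimensional Wigner lattices \cite{hubbard}. What is new is that it applies to the full evidence $\Lambda$, with its interactions of all orders. The argument is short, so I include it.

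\pf (a) Let $S_n=2k_n-n$. For an integer $c$, the walk $2c-S$ comes from a path of $-\sigma$. The maximum and minimum of the two walks are $c\pm|S-c|$, which represent opposite sequences. By Eq (\ref{mm}) and symmetry, folding the walk at level $c$ cannot increase $F$. Repeated folding at interior levels leaves a walk that visits only two levels, and this is an alternating sequence. For the maximum, apply supermodularity in the spins to $\sigma$ and $-\sigma$.

(b) Among the minimizers, choose one that minimizes the mean of the strictly multimodular function $\sum_{i<j}(k_j-k_i)^2$. Suppose two sequences in its support have crossing paths. Moving equal small masses to $k\vee k'$ and $k\wedge k'$ preserves the marginals and contradicts our choice. So no paths cross, whatever their starting values. Each $k_n-k_0$ then takes at most two consecutive values, with mean $n\omega$, and the paths with $k_0=0$ are totally ordered. This determines the law as that of $\lfloor n\omega+U\rfloor$. If $F$ is strictly multimodular, the argument applies to every minimizer.\done

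A subject will not always choose the optimum. A standard model of graded preference is
\begin{equation}
P(\sigma)\propto e^{-F(\sigma)},\qquad F=\beta\Lambda,\quad\beta\ge0,
\label{gibbs}
\end{equation}
which has the greatest entropy at its mean level of evidence. The case $\beta=1$ has a direct meaning. Let an observer answer ``fair'' with the posterior probability of fairness. In the limit where fair coins are a priori rare, Eq (\ref{gibbs}) is the distribution of the fair sequences that receive this answer. More generally $F$ can be any nonnegative combination of the evidences for different drifts.

Looking back from a given toss, let $H_j$ be the number of heads among the preceding $j$ tosses. Fix $\ell\ge2$. A {\em trend following stake} is a function $f$ of the preceding $\ell-1$ tosses that is odd, nondecreasing in $(H_1,\dots,H_{\ell-1})$, bounded by one in absolute value, and not identically zero. A gambler who bets $f$ on heads wins
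\begin{equation}
\phi_n=\sigma_nf(\sigma_{n-\ell+1},\dots,\sigma_{n-1}),\qquad\Phi=\sum_{n=\ell}^N\phi_n .
\end{equation}
One can bet on the last toss, on the recent majority, or on the continuation of a streak. Against a fair coin all these strategies break even.

\head{Theorem 3.} {\em Let $P\propto e^{-F}$ with $F$ multimodular.

(a) Given any chosen collection of the counts $H_j$, the probability that the next toss is heads is a nonincreasing function of those counts.

(b) Let $c_j$ be the probability of $j$ heads in any given window of $\ell$ consecutive tosses. Then $c_j/\binom{\ell}{j}$ is log--concave in $j$.

(c) If $F$ is symmetric, then $\av{\phi_n}\le0$ for every trend following stake. Under the distribution proportional to $e^{+F}$, instead, $\av{\phi_n}\ge0$.}

\pf Let $W=e^{-F}$ on paths and $W=0$ elsewhere in $\mathbb Z^{N+1}$. Then
\begin{equation}
W(k\vee k')W(k\wedge k')\ge W(k)W(k').
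\label{mtp}
\end{equation}
This property is preserved when we sum out some of the coordinates \cite{KR}. It is also preserved when we fix a coordinate or a toss, since that restricts $W$ to a sublattice.

(a) Let the next toss be $n+1$. Set $k_n=0$ and keep only $k_{n+1}\in\{0,1\}$ and the chosen coordinates $k_{n-j}=-H_j$. Equation (\ref{mtp}) says that the odds of $k_{n+1}=1$ are nondecreasing in those coordinates.

(b) We use induction on $\ell$, allowing any tosses outside the window to be fixed. For $\ell=1$ there is nothing to prove. Let $a_j$ be the weight of $j$ heads in the first $\ell-1$ tosses of the window followed by a tail, and $b_j$ the weight when they are followed by a head. These weights are positive for $0\le j<\ell$ and zero otherwise, and $c_j=a_j+b_{j-1}$.

Let $M$ be the marginal of $W$ on three counts: at the start of the window, before its last toss, and at its end. Then
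\[
a_j=M(-j,0,0),\quad b_j=M(-j,0,1)=M(-j-1,-1,0).
\]
Two applications of Eq (\ref{mtp}) give
\begin{equation}
a_{j+1}b_{j-2}\le a_{j-1}b_j\le a_jb_{j-1}.
\label{inter}
\end{equation}
Fix $0<j<\ell$ and put $i=\ell-j$. The induction hypothesis says that
\[
\frac{a_{j-1}a_{j+1}}{a_j^2}\le\frac{j(i-1)}{(j+1)i},\qquad
\frac{b_{j-2}b_j}{b_{j-1}^2}\le\frac{(j-1)i}{j(i+1)} .
\]
Let $X$ and $Y$ be the first two members of Eq (\ref{inter}), divided by the third. Both are at most one, so
\[
X+Y\le1+XY\le1+\frac{(i-1)(j-1)}{(i+1)(j+1)} .
\]
Insert these bounds in
\[
c_{j-1}c_{j+1}=a_{j-1}a_{j+1}+b_{j-2}b_j+(X+Y)a_jb_{j-1}.
\]
The result is the required inequality,
\[
\frac{ij\,c_j^2}{(i+1)(j+1)}-c_{j-1}c_{j+1}\ge\frac{(ja_j-ib_{j-1})^2}{ij(i+1)(j+1)}\ge0 .
\]

(c) The FKG inequality states that, under a law satisfying Eq (\ref{mtp}) on a finite distributive lattice, nondecreasing functions have nonnegative covariance \cite{FKG}. With $k_{n-1}=0$, the toss $\sigma_n$ increases with $k$ and the stake decreases. So $\av{\phi_n}\le\av{\sigma_n}\av f=0$. For $e^{+F}$, apply FKG in the spins, using Eq (\ref{super}). Both $\sigma_n$ and $f$ are then nondecreasing.\done

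Part (a) is the gambler's fallacy. Reversal becomes at least as likely when a streak grows, and a recent head counts at least as much as an old one. Part (b) is the law of small numbers. For symmetric $F$, the ratio of $c_j$ to its binomial value is nonincreasing in $|j-\ell/2|$. Every tail probability in every window is thus at most its fair value. Taking $\ell=2$ shows that the probability of alternation is at least $1/2$ at each site.

The property in (b) is called ultra--log--concavity \cite{liggett}. It does not follow from negative correlation alone, and the theory of strongly Rayleigh measures \cite{negdep} does not apply, because tosses two steps apart can be positively correlated. The closest antecedent I know is the domination of height differences in random graph homomorphisms by a simple random walk \cite{BHM}.

Theorem 3 does not cover the verdict in Eq (\ref{verdict}). That observer averages likelihoods rather than their logarithms, and a threshold is not an exponential weight. To treat it, consider the Gaussian drifts (\ref{OU}) with $\theta=(s,\rho)$ in
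\[
\Theta=(0,s_0]\times[\rho_1,\rho_2],\qquad0<\rho_1\le\rho_2<1,
\]
where $s_0$ is any finite number. Fix a trend following stake. From now on $c,K,\kappa$ denote positive constants that depend only on $\Theta$ and the stake. The values of $c$ and $K$ may change from line to line.

\head{Theorem 4.} {\em There are $N_0$ and $D_0$, depending only on $\Theta$ and the stake, with the following property. Take any $N\ge N_0$, any prior on $\Theta$ and any threshold. Let $A$ be the set of sequences declared random, and suppose that $p=\min\{P_0(A),1-P_0(A)\}\ge e^{-N/2}$. Then
\begin{equation}
c\,p\sqrt{N\ln\tfrac1p}\ \le\ -\av{\Phi\,{\bf 1}_A}_0\ \le\ K\,p\sqrt{N\ln\tfrac1p}\,.
\label{main}
\end{equation}
If $D=\ln(1/p)\ge D_0$, then all but a fraction $e^{-cD}$ of the rarer class has $\Phi\le-c\sqrt{DN}$ if that class is $A$, and $\Phi\ge c\sqrt{DN}$ otherwise. For $\phi_n=\sigma_{n-1}\sigma_n$ it is enough to assume $p>0$.}
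\smallskip

The upper bound holds for any set of the same size. The content of the theorem is that the Bayesian verdict attains it up to a constant, with the human sign, whatever the prior. We first need a quantitative form of Theorem 1. Put $G_\theta=\Lambda_\theta/s$. By stationarity this is defined on words of every length.

\head{Lemma.} {\em (i) $G_\theta+\sum_n\psi_n$ is multimodular whenever $|\psi_n|\le\kappa$ and $\psi_n$ depends only on the $\ell$ tosses ending at $n$. The same holds with $2$ in place of $\ell$.

(ii) We can write $G_\theta(\sigma)=\sum_I\eta_\theta(\sigma_I)$, summed over intervals of length $|I|\ge2$, with $|\eta_\theta(\sigma_I)|\le4\rho^{|I|-1}$. Each term extends continuously to the closure $\bar\Theta$.

(iii) For any collection $\cal I$ of intervals of length $m$,}
\[
\Big\langle\sup_\theta\Big|\sum_{I\in\cal I}\big[\eta_\theta(\sigma_I)-\av{\eta_\theta(\sigma_I)}_0\big]\Big|\Big\rangle_0\le Km^{3/2}\rho_2^m\sqrt N .
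\]

I use three standard facts. First, a density $e^{-V}$ with $0<a\le V''\le b$ has variance between $1/b$ and $1/a$, by the Cram\'er--Rao and Brascamp--Lieb inequalities \cite{BL}.

Second, suppose that flipping toss $n$ changes $Y$ by at most $y_n$, with $\sum y_n^2\le v$. The bounded difference inequality \cite{BLM} states that $\ln\av{e^{\lambda(Y-\av Y_0)}}_0\le\lambda^2v/8$. Writing $\D(\nu)$ for the relative entropy of $\nu$ with respect to $P_0$, it implies
\begin{equation}
\begin{gathered}
P_0(Y>\av Y_0+y)\le e^{-2y^2/v},\\
|\av Y_\nu-\av Y_0|\le\sqrt{v\,\D(\nu)/2}.
\end{gathered}
\label{bd}
\end{equation}

Third, Dudley's inequality \cite{BLM} bounds the mean supremum of a centered process with sub--Gaussian increments by a constant times $\int\sqrt{\ln{\cal N}(\epsilon)}\,d\epsilon$, where $\cal N$ is the covering number in the metric of the increments.

\smallskip\noindent{\em Proof of the Lemma.} Put $q=s(1-\rho^2)$, $r=\rho/(2+s)$ and $\chi_n(h)=\sigma_nh-\ln\cosh h$. Tilt the prior by $\exp\sum a_n\chi_n(h_n)$, with $a_n\in[0,1]$ and $\sigma_n\in[-1,1]$. The transition density from $h_{n-1}=x$ to $h_n=y$ is proportional to
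\[
e^{-(y-\rho x)^2/2q}\,e^{a_n\chi_n(y)}B_n(y).
\]
Here $B_N=1$. Each earlier $B_n(y)$ is a log--concave function smoothed by a Gaussian of variance $q$ and evaluated at $\rho y$. Thus $0\le-(\ln B_n)''\le\rho^2/q$, and $\Var(y|x)$ lies in $[q/(2+s),q]$. Now
\[
\frac{d}{dx}\av{g(y)|x}=\frac\rho q\,\Cov(g(y),y\,|\,x).
\]
So one step of the chain multiplies a Lipschitz constant by at most $\rho$, and a positive lower bound on the slope by at least $r$. The same is true backward in time. The negative log density of $h_n$ has curvature between $1/s$ and $1/s+1+2\rho^2/q$, and so $\Var\,h_n\in[q/(2+s),s]$.

Return to the proof of Theorem 1. As functions of $h_{i+1}$, the conditional means of $\Delta_i$ and $-\Delta_j$ have slopes at least $1-\rho$ and $(1-\rho)r^{j-i-1}$. Hence
\begin{equation}
-\Cov(\Delta_i,\Delta_j)\ge s(1-\rho)^3r^{j-i}.
\label{strict}
\end{equation}
We have $|\delta\psi_n|\le4\kappa$, and $\delta\psi_n=0$ unless its window contains a pair with $d_i^+d_j^-\ge1$. Each pair lies in at most $\ell$ windows. Equations (\ref{defect}) and (\ref{strict}) therefore give (i), with $\kappa=\inf_\Theta(1-\rho)^3r^\ell/\ell$.

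For a word $w$ of length $m\ge2$, set
\[
\eta(w)=G(w)-G(w_{[1,m-1]})-G(w_{[2,m]})+G(w_{[2,m-1]}).
\]
Since $G$ vanishes on words of length zero or one, the sum in (ii) telescopes. Also $s\eta$ is the integral of $\Cov(\chi_1(h_1),\chi_m(h_m))$ over $a_1,a_m\in[0,1]$, with the other $a_n=1$. Since $|\chi_n'|\le2$, this covariance is at most $4s\rho^{m-1}$ in absolute value.

Next, $e^{\Lambda(w)}$ is the Gaussian average of $\prod(1+w_n\tanh h_n)$. A derivative with respect to a covariance entry amounts to two derivatives of this product. So the first and second derivatives of $e^\Lambda$ in $\theta$ are bounded by $K^m$. Jensen's inequality gives $e^\Lambda\ge e^{-ms/2}$, so the same is true of $\Lambda$. Since $\Lambda=0$ at $s=0$, we have $G=\int_0^1(\partial_s\Lambda)(us,\rho)\,du$. Thus $\eta_\theta(w)$ is Lipschitz in $\theta$ with constant $K^m$, which completes (ii).

In the supremum norm on words of length $m$, the set $\{\eta_\theta\}\cup\{0\}$ has diameter at most $8\rho_2^{m-1}$. Below this scale its covering numbers are at most $(K^m/\epsilon)^2$. By bounded differences, the process in (iii) has sub--Gaussian increments in $Km\sqrt N$ times this norm. Dudley's inequality gives (iii).\done

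\noindent{\em Proof of Theorem 4.} Let $E$ be the rarer class, so that $P_0(E)=e^{-D}$. Put $\varsigma=+1$ if $E=A$ and $\varsigma=-1$ otherwise, and let $T=\sqrt{DN}$. Since $\av\Phi_0=0$,
\[
\av{\Phi{\bf 1}_A}_0=p\,\av{\varsigma\Phi\,|\,E}_0 .
\]
Equation (\ref{bd}), with $\nu$ uniform on $E$, gives the upper bound. For the lower bound, note that $E$ is monotone: if $\sigma^*\in E$ and $\varsigma G_\theta(\sigma)\le\varsigma G_\theta(\sigma^*)$ for all $\theta$, then $\sigma\in E$.

Suppose first that $D\ge D_0$. Define
\[
B=\{\sigma\in E:\varsigma\Phi>-c_*T\},
\]
and assume that $P_0(B)\ge e^{-(1+c_*)D}$. We will reach a contradiction by constructing too many members of $E$. The constants are chosen in the order $c_1,c_*,\epsilon,b,D_0$. Here $c_1\le1$ comes from the second step below, $c_*\le\min(c_1/4,1/20)$ is small, and $\epsilon=c_1^2/24$.

{\em The first step makes all the evidences nearly constant.} Cut the sequence into blocks of length $b$, the last possibly shorter. Let $n_w$ count the blocks equal to the word $w$. By Lemma (ii),
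\[
G_\theta=\sum_wn_wG_\theta(w)+R_\theta,
\]
where $R_\theta$ collects the intervals that cross a cut. Put
\[
Y=\sup_\theta|R_\theta-\av{R_\theta}_0|,\qquad K_b=1+\sum_{|w|\le b}\sup_\theta|G_\theta(w)| .
\]
Lemma (iii) gives $\av Y_0\le K\sqrt N$. There are at most $N/b$ cuts, so the differences of $Y$ satisfy $y_n\le K$ and $\sum y_n\le KN/b$. We may therefore take $v=KN/b$ in Eq (\ref{bd}). Choosing $b$ and then $D_0$ large, we obtain
\begin{equation}
\begin{gathered}
P_0(Y>\epsilon T)\le e^{-2D},\qquad K_b\sqrt N\le\epsilon T,\\
\av Y_\nu\le\epsilon T\quad\text{whenever }\D(\nu)\le2D .
\end{gathered}
\label{Y}
\end{equation}
Likewise, the probability that some $n_w$ is more than $2T$ from its mean is at most $e^{-2D}$.

Remove these two exceptional events from $B$. Partition the rest according to the values of the $n_w$, at resolution $\epsilon T/K_b$. The number of cells is bounded in terms of $b$ and $\epsilon$. For large $D_0$, some cell $B'$ has probability at least $e^{-(1+2c_*)D}$. Every $G_\theta$ varies by at most $3\epsilon T$ on $B'$. The uniform distribution $Q$ on $B'$ satisfies
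\[
D\le\D(Q)\le(1+2c_*)D,\qquad\av{\varsigma\Phi}_Q\ge-c_*T .
\]

{\em The second step improves the entropy and all the evidences at once.} I claim that some distribution $\mu$ satisfies
\begin{equation}
\begin{gathered}
\D(\mu)\le\D(Q)-c_1D,\\
\av{\varsigma G_\theta}_\mu\le\av{\varsigma G_\theta}_Q-c_1T\quad\text{for all }\theta .
\end{gathered}
\label{gain}
\end{equation}
Put $x=\sqrt{D/N}\le1$, so that $xT=D$. For $\alpha\in[0,1]$ and $G$ in the convex hull of the $G_\theta$, define
\[
V(\mu)=(1-\alpha)[\D(Q)-\D(\mu)]+\alpha x\varsigma[\av G_Q-\av G_\mu].
\]
This is continuous and concave in $\mu$, which ranges over a compact simplex. It is affine in the pair $(\alpha,\alpha G)$, which ranges over a convex set. By the minimax theorem, it suffices to show that $\max_\mu V\ge c_1D$ for each $\alpha$ and $G$. Write $\beta=\alpha x/(1-\alpha)\in[0,\infty]$. There are three cases.

If $\alpha$ is below a small constant $\alpha_1$, take $\mu=P_0$. Equation (\ref{bd}) gives $V\ge(1-\alpha-K\alpha)D\ge D/2$.

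If $\alpha\ge\alpha_1$ and $\beta$ exceeds a large constant $\beta_1$, concentrate $\mu$ on a single sequence. Take it alternating when $\varsigma=+1$ and constant when $\varsigma=-1$. Let $J$ count repetitions in the first case and alternations in the second. By Lemma (i), $G$ remains symmetric and multimodular when we subtract $\kappa$ for each repetition. Theorem 2(a) then gives
\[
\varsigma[\av G_Q-\av G_\mu]\ge\kappa\av J_Q .
\]
Since $D\le N/2$, the entropy of $Q$ is at least $(\ln2-0.55)N$. It is at most $\ln2$ plus $N-1$ times the binary entropy of $\av J_Q/(N-1)$. So $\av J_Q\ge c_2N$ for an absolute constant $c_2>0$. For $\phi_n=\sigma_{n-1}\sigma_n$ this follows directly from $\varsigma\Phi=2J-(N-1)$, with no restriction on $D$. Taking $\beta_1=2/(\kappa c_2)$, we find
\[
V\ge\alpha xN(\kappa c_2-1/\beta)\ge\alpha_1\kappa c_2D/2 .
\]

In the remaining case, $\alpha\ge\alpha_1$ and $\beta\le\beta_1$, take $\mu\propto e^{-\varsigma\beta G}$. Then $V=(1-\alpha)D_{\rm KL}(Q\|\mu)$. Let $\lambda=\beta\kappa/2$, and let $\mu_u\propto e^{u\varsigma\Phi}\mu$ for $0\le u\le\lambda$. By Lemma (i), $\beta G-u\Phi-\lambda\phi_n$ is symmetric and multimodular. Theorem 3(c), with $y=\varsigma\phi_n$, gives
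\[
0\ge\av{ye^{\lambda y}}_{\mu_u}\ge\av y_{\mu_u}+\lambda e^{-\lambda}\av{y^2}_{\mu_u}.
\]
Because $\beta\le\beta_1$, flipping a toss changes $\mu_u(\sigma)$ by a bounded factor. Every pattern of length $\ell$ thus has probability bounded below, and $\av y_{\mu_u}\le-c_3\lambda$ with $c_3>0$. Sum over the windows, of which there are at least $N/2$, and integrate over $u$. This gives $\ln\av{e^{\lambda\varsigma\Phi}}_\mu\le-c_3\lambda^2N/2$. By the variational formula for relative entropy,
\[
D_{\rm KL}(Q\|\mu)\ge\lambda N(c_3\lambda/2-c_*x)\ge c_3\lambda^2N/4,
\]
provided that $c_*\le c_3\alpha_1\kappa/8$. Hence $V\ge c_3\kappa^2\alpha_1^2D/16$. None of the three lower bounds depends on $c_*$, and Eq (\ref{gain}) follows.

{\em The third step passes from averages to individual sequences.} Let $\tilde\mu$ be the product of the block marginals of $\mu$. Then $\D(\tilde\mu)\le\D(\mu)\le(1-c_1/2)D$. Under $\tilde\mu$ each $n_w$ has the same mean as under $\mu$, and variance at most $N$. By Eq (\ref{Y}),
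\[
\big\langle\sup_\theta|G_\theta-\av{G_\theta}_\mu|\big\rangle_{\tilde\mu}
\le K_b\sqrt N+\av Y_{\tilde\mu}+\av Y_\mu\le3\epsilon T .
\]
By Markov's inequality, this supremum is at most $c_1T/2$ with probability at least $1-c_1/4$. On that event, Eq (\ref{gain}) gives $\varsigma G_\theta(\sigma)\le\varsigma G_\theta(\sigma^*)$ for all $\theta$ and any $\sigma^*\in B'$. So $\tilde\mu(E)\ge1-c_1/4$. Relative entropy decreases under coarse graining, and therefore
\[
(1-c_1/4)D-\ln2\le\D(\tilde\mu)\le(1-c_1/2)D .
\]
For large $D_0$ this is impossible.

Thus the fraction $y$ of $E$ that lies in $B$ is at most $e^{-c_*D}$, as the theorem states. Applying Eq (\ref{bd}) to the uniform distribution on $B$, if it is nonempty, we also find
\[
\av{\varsigma\Phi\,|\,E}_0\le-(1-y)c_*T+Ky\sqrt{N(D-\ln y)} .
\]
This is at most $-c_*T/2$ for large $D_0$, which proves Eq (\ref{main}) in this range.

{\em It remains to treat $D\le D_0$.} Take any sequence of priors and thresholds with $N\to\infty$ and $p\ge e^{-D_0}$. It suffices to show that $\limsup\av{\Phi{\bf 1}_A}_0/\sqrt N<0$. Put
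\[
X^N_\theta=(G_\theta-\av{G_\theta}_0)/\sqrt N,\qquad Z^N=\Phi/\sqrt N .
\]
If we keep only intervals of length at most $m$, these are fixed linear functions of finitely many normalized pattern counts. Such counts obey the central limit theorem for finitely dependent variables. By Lemma (iii), the mean supremum norm of the remainder tends to zero as $m\to\infty$, uniformly in $N$. Hence $(X^N,Z^N)$ converges in law to a centered Gaussian pair $(X,Z)$, with $X$ a continuous function on $\bar\Theta$. Covariances converge by Eq (\ref{bd}). The $\phi_n$ are martingale differences, so $\av{Z^2}=\av{\phi_n^2}_0>0$.

By Lemma (i) and Theorem 3(c), $\av{\phi_ne^{-\beta(G_\theta-\kappa\phi_n)}}_0\le0$ for $\beta\ge0$, with equality at zero. Differentiating there gives $\av{\phi_nG_\theta}_0\ge\kappa\av{\phi_n^2}_0$. So $X=X'+\gamma Z$, where $X'$ is independent of $Z$ and $\gamma_\theta\ge\kappa$ is deterministic and continuous.

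For a continuous function $\xi$, let $\zeta_N(\xi)$ be the unique solution $z$ of
\[
\int d\pi\,\exp\big\{s\av{G_\theta}_0+s\sqrt N(\xi_\theta+z\gamma_\theta)\big\}=t .
\]
Then $A=\{\zeta_N(X^N)\ge0\}$. The map $\zeta_N$ is Lipschitz in the supremum norm with constant $1/\kappa$, and $\zeta_N(\xi+z\gamma)=\zeta_N(\xi)-z$. Also $\zeta_N(0)$ is bounded, since $X^N$ is tight and $p\ge e^{-D_0}$.

By Skorokhod's representation we may take the convergence to be almost sure, so that $\zeta_N(X^N)=\zeta_N(X')-Z+o(1)$. The variable $Z$ is independent of $X'$ and has a bounded Gaussian density $g$. Therefore $A$ differs from $\{Z\le\zeta_N(X')\}$ by an event of vanishing probability. As $Z^N$ has bounded second moment,
\[
\av{Z^N{\bf 1}_A}=-\av{Z^2}\,\big\langle g(\zeta_N(X'))\big\rangle+o(1).
\]
The variables $\zeta_N(X')$ are tight, so the last average is bounded away from zero.\done

To read the result, take $\phi_n=\sigma_{n-1}\sigma_n$. If a demanding observer passes only a fraction $p\le1/2$ of all sequences, their alternation rate exceeds $1/2$ by an amount of order $\sqrt{\ln(1/p)/N}$. If instead nearly everything passes, then $p$ is the false alarm probability of Ref \cite{bialek}, and the excess is smaller by a factor of order $p$. Betting on streaks or on majorities gives the gambler's fallacy, with the same scaling. For the stake $f\propto\sum_{j<\ell}(2H_j-j)$, the winnings are proportional to $\sum_n[(\sigma_{n+1}+\dots+\sigma_{n+\ell})^2-\ell]$, up to bounded end effects. So the accepted sequences also have too little variance in windows of any fixed length.

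The Lemma sharpens Theorem 2 for this observer. By Eq (\ref{strict}), the Sturmian distribution is the unique minimizer for each $\theta$. By (ii), joining two words changes their total evidence by at most $M_0=4s_0\rho_2/(1-\rho_2)^2$. Given a sequence $\sigma$ with $H$ heads, apply Theorem 2(b) to a long periodic repetition of $\sigma$ with a random starting point. Dividing by the number of periods gives $\Lambda_\theta(w)\le\Lambda_\theta(\sigma)+2M_0$, where $w$ has the path $\lfloor nH/N\rfloor$. So for every prior and every $N$, evenly spaced heads minimize $L$ at fixed $H$ to within the constant factor $e^{2M_0}$.

Some condition beyond positive correlations is needed. For weak Gaussian biases, $\Lambda=s\sum_{n<m}C(n-m)\sigma_n\sigma_m+O(s^2)$. Take $N=6$, $C(0)=1$, $C(3)=1/4$, $C(2)=1/50$, and the other correlations positive but very small. The four sequences that look most random are then HHTTTH, HTTTHH and their opposites. Each repeats more often than it alternates.

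The results have limits. Apart from the weak bias statistic, they require Markov drifts. Theorem 4 also requires bounded amplitudes and time scales, and its constants are not useful for very short sequences. Further, people do not rate perfect alternation as most random \cite{reviews}, presumably because they also entertain alternatives that oscillate. An observer who suspects only a drifting serial correlation \cite{bialek} is covered by applying the theorems to the products $\sigma_n\sigma_{n+1}$, and finds HHTTHHTT$\cdots$ most random. I have no theorem for an observer who suspects both.

Theorem 3 makes predictions with no fitted parameters. With the most recent toss written last, the probability of heads must be nondecreasing along the histories HHH, THH, HTH, HHT. In human production data the values are about $0.30$, $0.38$, $0.41$ and $0.49$ \cite{RB,RV}. A more demanding test is the log--concavity in part (b), for every window length.

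Finally, consider the same subject making predictions under a drift, as in models of sequential effects \cite{YC}. The log odds of heads after a history $w$ are $\Lambda(w{\rm H})-\Lambda(w{\rm T})$, which by Theorem 1 is {\em nondecreasing} in the counts $H_j$. This is belief in the hot hand \cite{hot}. The two beliefs seem contradictory, yet here they are one inequality read with opposite signs. A subject who expects a changing world to persist will select as random those sequences that correct themselves.

\begin{thebibliography}{99}
\bibitem{lattice}
In the discrete case integrals become sums, and log--concave sequences are required to have no internal zeros.
\end{thebibliography}

\end{document}
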